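\documentclass[notitlepage,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\w}{\underline{w}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\meas}{meas}

\begin{document}

\title{Concerning the Pseudo-Potential Theorem\\ in Vector Quantization: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of \citet{Lepetz06} states that the energy function of a large class of Vector Quantization algorithms is a pseudo-potential, that is, a uniform limit of differentiable functions, with an error $O(\eta)$. Their argument removes tubes of thickness $\eta$ from the data space and differentiates an integral over the moving domain which remains. We keep the domain fixed and multiply the integrand by a smooth weight. Differentiability then follows from a two-case observation, and the error estimate from one inequality. The approximations are explicit and $C^\infty$ for every density. The original statement needs two qualifications, which we show to be unavoidable: it can fail where prototypes coincide, and the error need not be linear in the thickness if the density is unbounded. We determine exactly when coinciding prototypes can be allowed, so that the statement is proved in every case where it is true.
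\end{abstract}

\section*{Keywords}
Vector Quantization, energy function, pseudo-potential, smooth cutoff, Self-Organizing Maps, Neural-Gas

\section{Introduction}

A vector quantizer summarizes data of density $P$ on $V\subset\R^d$ by prototypes $\w=(w_1,\dots,w_n)$. Each datum $v$ moves $w_p$ by a multiple of $\psi_p(\w,v)(v-w_p)$, where the neighborhood functions $\psi_p$ specify the algorithm. The associated energy function is
\begin{equation}\label{energy}
E_V(\w)=\int_V f(\w,v)P(v)\,dv,\qquad
f(\w,v)=\frac12\sum_{p=1}^n\psi_p(\w,v)\,\|v-w_p\|^2 .
\end{equation}
The $\psi_p$ are discontinuous for the K-means \citep{MacQueen67}, the Self-Organizing Map (SOM) \citep{Kohonen82} and the Neural-Gas \citep{Martinetz93}, so the regularity of $E_V$ is not obvious.

For a continuous density, one can try to differentiate $E_V$ itself. \citet{Rynkiewicz06} does so for the SOM, away from coinciding prototypes, using a formula of \citet{Fort95} for integrals over Vorono\"\i\ cells.

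For a general density, \citet{Lepetz06} propose to approximate $E_V$ uniformly by differentiable functions. They integrate only outside thin tubes around the Vorono\"\i\ boundaries. Their argument, the only one we know of for this theorem, has four ingredients: a polyhedral estimate of the volume of the tubes, an explicit radius within which the $\psi_p$ do not change, an estimate of the variation of the integration domain, and a first-order expansion of the truncated energy.

In this paper, we replace the first ingredient by the volume of a box and dispense with the other three. We retain from \citet{Lepetz06} the idea of discarding a thin set and bounding the error by its size, but we discard it smoothly. Smoothing a discontinuity is a classical device: \citet{Zang81} smooths step functions in optimization, and \citet{Khajwal23} smooth them inside expectations and prove uniform convergence. Our variant leaves the step functions unchanged and multiplies the whole integrand by one cutoff. We use no result of these papers.

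Section 2 gives the hypotheses, and section 3 defines the weight and the pseudo-potentials. Section 4 proves the theorem and shows that its qualifications cannot be removed. Section 5 applies it to the usual algorithms, and section 6 concludes.

\section{Framework}

The hypotheses are those of \citet{Lepetz06}. The set $D\subset\R^d$ is bounded, with diameter $\delta$, and contains the prototypes and the manifold $V$. We only use that $V$ is measurable. The function $P$ is any probability density on $V$ with respect to the Lebesgue measure of $\R^d$, denoted $\meas$.

Let $d_l=\|w_l-v\|$, and let $H$ be the indicator function of $[0,\infty)$. The neighborhood functions have the form
\begin{equation}\label{psi}
\psi_p(\w,v)=\phi_p\big(\{H(d_l^2-d_m^2)\}_{lm}\big)
\end{equation}
with $\phi_p$ bounded. Thus $f$ is defined on $(\R^d)^n\times\R^d$, and on $D^n\times V$ we have
\[
|f|\le M:=\tfrac12\,n\,\delta^2\max_p\sup|\phi_p| .
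\]
We write $U$ for the open set of all $\w\in(\R^d)^n$ whose $n$ prototypes are distinct, and $W=U\cap D^n$. No minimal distance between prototypes is assumed.

\section{Cellular weights and pseudo-potential}

\subsection{The family of cellular weights $\theta^\eta$}

For $\w\in U$ and $l<m$, the signed distance from $v$ to the hyperplane bisecting $w_l$ and $w_m$ is
\[
s_{lm}(\w,v)=\frac{d_l^2-d_m^2}{2\|w_m-w_l\|}
=\Big\langle v-\frac{w_l+w_m}{2}\;\Big|\;\frac{w_m-w_l}{\|w_m-w_l\|}\Big\rangle .
\]
It is $C^\infty$ on $U\times\R^d$. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi(t)=0$ for $|t|\le1/4$ and $\chi(t)=1$ for $|t|\ge1/2$. For $\eta>0$, define
\begin{equation}\label{approx}
\theta^\eta=\prod_{l<m}\chi\Big(\frac{s_{lm}}{\eta}\Big),\qquad
E_V^\eta(\w)=\int_V\theta^\eta(\w,v)\,f(\w,v)\,P(v)\,dv .
\end{equation}

The weight $\theta^\eta$ takes values in $[0,1]$. On $V$, it equals $1$ outside the slabs
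\[
T_{lm}^\eta=\{v\in V:\ |s_{lm}(\w,v)|<\eta/2\}.
\]
In orthonormal coordinates with first axis along $w_m-w_l$, such a slab lies in a box with sides $\eta,\delta,\dots,\delta$. Whatever $\w$ is, its probability is therefore at most
\[
\omega(\eta)=\sup\Big\{\int_AP(v)\,dv:\ A\subset V,\ \meas(A)\le\delta^{d-1}\eta\Big\}.
\]
By absolute continuity of the integral, $\omega(\eta)\to0$ as $\eta\to0$. If $P$ is bounded, then $\omega(\eta)\le\|P\|_\infty\delta^{d-1}\eta$.

\subsection{Potentials and pseudo-potentials}

\textbf{Definition:} a \textsl{potential} on $S\subset(\R^d)^n$ is the restriction to $S$ of a function differentiable on an open set containing $S$. A \textsl{pseudo-potential} on $S$ is a uniform limit of potentials on $S$.

\medskip
\citet{Lepetz06} take $S=V^n$. We treat distinct prototypes first, and the remaining points of $V^n$ in section \ref{coincide}.

\section{The energy is a pseudo-potential}

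\textbf{Theorem:} \textit{For every density $P$ and every $\eta>0$, the function $E_V^\eta$ is $C^\infty$ on $U$, and}
\[
\sup_{\w\in W}\big|E_V(\w)-E_V^\eta(\w)\big|\le\binom n2M\,\omega(\eta).
\]
\textit{Hence $E_V$ is a pseudo-potential on $W$. If $P$ is bounded, the error is $O(\eta)$.}

\medskip
Here $\eta$ is the thickness of the discarded set, as in the original theorem. The original proof also relies on a bounded density, since its last step takes the integrand $fP$ to be bounded. If $\eta$ is read only as the index of a family of potentials, the error $O(\eta)$ holds for every density: take $E_V^\varepsilon$ with $\varepsilon>0$ such that $\omega(\varepsilon)\le\eta$.

\subsection{Proof of the theorem}

\subsubsection{Smoothness of $E_V^\eta$}

Consider a point of $U\times\R^d$.
\begin{itemize}
\item If some $s_{lm}$ vanishes there, then $\theta^\eta f$ is identically zero near this point.
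\item Otherwise, every $d_l^2-d_m^2$ with $l\ne m$ keeps its sign near this point, so the $\psi_p$ are constant and $f$ is a polynomial there.
\end{itemize}
Thus $\theta^\eta f$ is $C^\infty$ on $U\times\R^d$. For any closed ball $B\subset U$, each of its derivatives is bounded on the compact set $B\times\overline V$. As $P$ is integrable, we may differentiate (\ref{approx}) under the integral sign any number of times.

\subsubsection{Distance between $E_V$ and $E_V^\eta$}

For every $\w\in W$,
\begin{equation}\label{error}
\big|E_V(\w)-E_V^\eta(\w)\big|
\le M\sum_{l<m}\int_{T_{lm}^\eta}P(v)\,dv
\le\binom n2M\,\omega(\eta).
\end{equation}
This proves the theorem.\hfill$\square$

\subsection{When prototypes are allowed to coincide}\label{coincide}

\textbf{Proposition:} \textit{The function $E_V:V^n\to\R$ is a pseudo-potential if and only if it is continuous at the points where two prototypes coincide. In that case, for every $\eta>0$, some $C^\infty$ potential is within $\eta$ of $E_V$ on all of $V^n$.}

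\medskip
\textit{Proof:} A uniform limit of continuous functions is continuous, so the condition is necessary. If it holds, then $E_V$ is continuous on $V^n$, because the theorem gives continuity at the other points.

We finish with the standard argument for Whitney's approximation theorem \citep[Theorem 6.21]{Lee13}. Around each $a\in V^n$, choose an open ball $B_a$ such that $|E_V-E_V(a)|\le\eta$ on $B_a\cap V^n$. Take a smooth partition of unity on $\bigcup_aB_a$, that is, $C^\infty$ functions $\rho_a\ge0$ with sum $1$, whose supports are locally finite and lie in the respective $B_a$ \citep[Theorem 2.23]{Lee13}. Then $\sum_aE_V(a)\rho_a$ is $C^\infty$, and its value at $\w\in V^n$ is an average of numbers within $\eta$ of $E_V(\w)$.\hfill$\square$

\subsection{The qualifications cannot be removed}

The following examples play no part in the proof. In all of them, $d=1$ and $V=D=(-1,1)$. We write $\widetilde E_V^\eta$ for the approximation of \citet{Lepetz06}: the integral of $fP$ over the points at distance at least $\eta/2$ from the boundaries, relative to $V$, of the Vorono\"\i\ cells. For the K-means, $f=\frac12\min_pd_p^2$.

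\medskip
\textbf{Example 1: the statement can fail on $V^n$.} Take $P=1/2$ and a SOM on a chain of three units: $\psi_p=h_{|p-q|}$, where $w_q$ is the prototype nearest to $v$ (the winner), with $h_1>h_2$. Let $\w(t)=(t,-t,\frac12)$ and $t\to0$.

In the limit, unit 3 wins on $(\frac14,1)$, and the contribution of this interval does not depend on the sign of $t$. For $t>0$, unit 2 wins on $(-1,0)$ and unit 1 on $(0,\frac14)$. For $t<0$ they are exchanged. Where unit $q\in\{1,2\}$ wins, $2f$ tends to $(h_0+h_1)v^2+h_{3-q}(v-\frac12)^2$. Hence the right and left limits of $E_V(\w(t))$ at $t=0$ differ by
\[
\frac{h_1-h_2}{4}\left[\int_{-1}^0\Big(v-\frac12\Big)^2dv-\int_0^{1/4}\Big(v-\frac12\Big)^2dv\right]
=\frac{67}{256}(h_1-h_2)>0 .
\]
So $E_V$ is not a pseudo-potential on $V^3$, however ties are broken.

\medskip
\textbf{Example 2: the linear rate can fail for unbounded $P$.} Take the K-means with $\w=(-\frac12,\frac12)$ and $P(v)=1/(4\sqrt{|v|})$, and let $\eta\le1$. Both $E_V^\eta$ and $\widetilde E_V^\eta$ discard the interval $|v|\le\eta/4$. This interval has probability $\sqrt\eta/2$, and $f\ge1/32$ on it. Since $f\ge0$ everywhere, both errors are at least $\sqrt\eta/64$.

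\medskip
\textbf{Example 3: a sharp truncation need not be a potential.} Take the K-means with $n=2$, let $P$ be the indicator function of $(0,1)$, and let $0<\eta<1$. For $\w(t)=(t-\frac{1+\eta}2,\,t+\frac{1-\eta}2)$, the discarded interval is $(t-\eta,t)$. For small $|t|$,
\[
\widetilde E_V^\eta(\w(t))=\frac12\int_{\max(0,t)}^1\Big(v-t-\frac{1-\eta}2\Big)^2dv .
\]
The one-sided derivatives at $t=0$ differ by $(1-\eta)^2/8\neq0$.

\subsection{What this means for the original statement}

\textbf{Consequence 1}: The original theorem asserts that $E_V$ is within $O(\eta)$ of a family of potentials on $V^n$. This always holds for distinct prototypes, and the proposition proves it on all of $V^n$ whenever it is true there. By Example 1, it is not always true there.

\medskip
\textbf{Consequence 2}: The original error estimate is recovered too. The Vorono\"\i\ boundaries lie in the bisecting hyperplanes of the pairs $w_l\ne w_m$, so the set discarded by $\widetilde E_V^\eta$ lies in the corresponding slabs. Summing over these pairs in (\ref{error}) gives $|E_V-\widetilde E_V^\eta|\le\binom n2M\omega(\eta)$ on all of $D^n$, which is $O(\eta)$ for bounded $P$.

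\medskip
\textbf{Consequence 3}: By Example 3, a correct proof has to change the approximating family. Proposition 2 of \citet{Lepetz06} concerns the difference between the measures of two integration domains, whereas their last step needs the measure of the symmetric difference. In Example 3, the first is zero and the second is $2|t|$.

\section{Consequence for the usual rules}

The rules below depend only on comparisons between the distances $d_l$. They have the form (\ref{psi}), so their energies are pseudo-potentials on $W$ for every density. Only coinciding prototypes remain to be examined.

\subsection{K-means}

With a single winner, $f=\frac12\min_pd_p^2$ is continuous, and so is $E_V$ by dominated convergence. By the proposition, $E_V$ is a pseudo-potential on all of $V^n$.

\subsection{Self-Organizing Maps}

Here $\psi_p$ is a function of the distance, in a fixed graph, from unit $p$ to the winner. Example 1 shows that coinciding prototypes must in general be excluded.

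\subsection{Neural-Gas}

Here $\psi_p=h(k_p)$, where $k_p\in\{0,\dots,n-1\}$ is the rank of $d_p$. If ties are broken by index, then $f=\frac12\sum_jh(j-1)\,d_{(j)}^2$, where $d_{(1)}\le\dots\le d_{(n)}$ are the sorted distances. This function is continuous, so $E_V$ is a pseudo-potential on all of $V^n$.

If tied prototypes share their rank, this fails already for $n=2$ when $h(0)\ne h(1)$. Indeed, with $I=\frac12\int_V\|v-a\|^2P(v)\,dv>0$, we have $E_V(a,a)=2h(0)I$, while the limit at $(a,a)$ along distinct prototypes is $(h(0)+h(1))I$.

\section{Conclusion}

The pseudo-potential theorem rests on two facts: the function $f$ is locally a polynomial off the bisecting hyperplanes, and thin slabs have uniformly small probability. One smooth weight turns these facts into a proof, with no study of moving domains. The result concerns the values of the energy only. We make no claim about the convergence of the gradients of $E_V^\eta$, or about that of the adaptation rules.

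\begin{thebibliography}{9}

\bibitem[Fort and Pag\`es(1995)]{Fort95}
Fort, J.-C. and Pag\`es, G. (1995). On the a.s. convergence of the Kohonen algorithm with a general neighborhood function. \textit{Annals of Applied Probability}, 5(4):1177--1216.

\bibitem[Khajwal et~al.(2023)]{Khajwal23}
Khajwal, B., Ong, C.-H.~L., and Wagner, D. (2023). Fast and correct gradient-based optimisation for probabilistic programming via smoothing. arXiv:2301.03415.

\bibitem[Kohonen(1982)]{Kohonen82}
Kohonen, T. (1982). Self-organized formation of topologically correct feature maps. \textit{Biological Cybernetics}, 43:59--69.

\bibitem[Lee(2013)]{Lee13}
Lee, J.~M. (2013). \textit{Introduction to Smooth Manifolds}. Springer, second edition.

\bibitem[Lepetz et~al.(2006)]{Lepetz06}
Lepetz, D., N\'emoz-Gaillard, M., and Aupetit, M. (2006). Concerning the differentiability of the energy function in vector quantization algorithms. arXiv:cs/0604046. A later version appeared in \textit{Neural Networks} (2007); our comments refer to the arXiv version.

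\bibitem[MacQueen(1967)]{MacQueen67}
MacQueen, J. (1967). Some methods for classification and analysis of multivariate observations. In \textit{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, volume 1, pages 281--297.

\bibitem[Martinetz et~al.(1993)]{Martinetz93}
Martinetz, T.~M., Berkovich, S.~G., and Schulten, K.~J. (1993). ``Neural-gas'' network for vector quantization and its application to time-series prediction. \textit{IEEE Transactions on Neural Networks}, 4(4):558--569.

\bibitem[Rynkiewicz(2006)]{Rynkiewicz06}
Rynkiewicz, J. (2006). Self-organizing map algorithm and distortion measure. \textit{Neural Networks}, 19:830--837. arXiv:0802.3150.

\bibitem[Zang(1981)]{Zang81}
Zang, I. (1981). Discontinuous optimization by smoothing. \textit{Mathematics of Operations Research}, 6(1):140--152.

\end{thebibliography}

\end{document}
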